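# Six, Eight or Ten: Sharp Moment-Matching Thresholds for Kernel Random Matrices and Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Pandit, Wang and Zhu analyzed inner-product kernel matrices and kernel ridge regression in the regime $n\asymp d^2$, for data whose whitened coordinates are independent and share eight moments with a Gaussian. We drop independence and determine exactly how many joint Gaussian moments each conclusion requires, among data whose norm concentrates. The answer is **six** for the limiting spectrum, the training error, and the generalization error of a random teacher. It is **eight** for the generalization error of every deterministic quadratic teacher, and **ten** for operator norm approximation by a quadratic kernel. In each case we construct data matching one moment fewer for which the conclusion is false.

When $n\asymp d^\ell$, the first and last thresholds become $2\ell+2$ and $4\ell+2$, with approximation understood in the positive semidefinite order. They are the two ends of one law: with $2s$ or $2s+1$ matched moments, $\ell\le s\le 2\ell$, the worst-case number of eigenvalues below half the implicit ridge has order $n^2/d^s$. For sub-Gaussian vectors, the threshold for matrix approximation drops to exactly $2\ell+2$.

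## 1 Introduction

Kernel ridge regression (KRR) is one of the few nonlinear learning methods whose error can be computed exactly in high dimension. The computation usually begins by simplifying the kernel matrix. With $n\asymp d$ samples in dimension $d$, an inner-product kernel acts as a linear kernel plus a multiple of the identity (El Karoui, 2010). With $n\asymp d^\ell$ samples from the sphere, the linear kernel becomes a polynomial of degree $\ell$ (Ghorbani et al., 2021; Xiao et al., 2022). The identity term is an implicit ridge, which keeps the matrix invertible.

Pandit, Wang and Zhu (2024), referred to below as PWZ, carried this program to anisotropic, non-Gaussian data for $\ell=2$. They assume independent whitened coordinates that match eight Gaussian moments, and eighteen for the test point. They expect the required number to grow linearly with $\ell$, and they ask whether sub-Gaussian assumptions can replace it. Their main tool, Wick's formula, only sees joint moments. This suggests the following question.

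> *How many joint Gaussian moments must the data match before a kernel method treats them as Gaussian?*

The answer depends on the conclusion that is wanted. Eight joint moments are more than the spectrum needs and fewer than the matrix approximation needs.

### 1.1 Main contributions

- **Matrix approximation.** With $2s\ge 2\ell+2$ matched moments, polynomial approximation holds after deleting $O_P(n^2/d^s)$ samples (Theorem 1). This order is optimal, even with $2s+1$ moments (Theorem 2).
- **Spectrum and errors.** With $2\ell+2$ moments, the spectrum and the errors of KRR obey the Gaussian formulas for a class of teachers that includes random ones (Theorems 3 and 4). With $2\ell+1$ moments they need not (Theorems 2 and 5). One counterexample is sub-Gaussian, so sub-Gaussianity cannot replace moment matching when coordinates are dependent.
- **Deterministic teachers.** For $\ell=2$, eight moments give the generalization error of every quadratic teacher, and seven do not (Theorems 4 and 6).

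### 1.2 Related work

**Kernel random matrices.** Kaushik et al. (2025) use decoupling to improve the rate of PWZ for Gaussian data. For $n\asymp d^q$ they obtain an additive approximation of degree $\lfloor 4q/3\rfloor$, and they note that a growing number of matched moments would suffice. We borrow their decoupling approach in Appendix B. Bai and Zhou (2008) reduce the Marchenko–Pastur law to concentration of quadratic forms. For tensor powers this condition is known under independence (Yaskov, 2023) and for classes of exchangeable unconditional vectors (Cheng and Mikulincer, 2026).

**Kernel ridge regression in the polynomial regime.** Misiakiewicz and Saeed (2024) prove deterministic equivalents under concentration assumptions on kernel eigenfunctions. Wortsman and Loureiro (2025) and Rizzi et al. (2026) treat anisotropic Gaussian data, and the latter obtain exact risks for polynomial kernels. The comparison of monomial and Hermite features underlies those works and Karkada et al. (2025). The formulas in Theorem 4 are therefore the familiar ones. Our contribution is the exact number of moments that forces them.

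**Codes and designs.** Following Babadi and Tarokh (2011), Xia and Xiong (2014) proved the Marchenko–Pastur law for linear codes of dual distance at least five. This is the closest precedent for our spectral threshold, and corresponds to $\ell=1$. We use the BCH sample spaces of Alon et al. (1986). Building cubature formulas from sums of BCH bits is an idea of Kuperberg (2006).

### 1.3 Technical novelties

Call the *threshold* of a conclusion the least number of matched moments that guarantees it under Assumptions 1–3 below.

| Conclusion | PWZ (independent coordinates) | Threshold, $\ell=2$ | Threshold, general $\ell$ |
|---|---|---|---|
| Spectrum; errors for random teachers | 8 (18 for the test point) | **6** | $2\ell+2$ |
| Generalization error for all teachers of degree $\le\ell$ | one aligned teacher | **8** | between $2\ell+2$ and $4\ell$ |
| Matrix approximation | 8 | **10** | $4\ell+2$ |
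| Matrix approximation, sub-Gaussian data | 8 | **6** | $2\ell+2$ |

A natural counterexample would be a law with $O(d^s)$ atoms matching $2s+1$ Gaussian moments, since its samples would collide. We know no construction of this size for general $s$; see Dillon (2025). Instead we build $O(d^s)$ tight clusters. A code supplies most of the variance, and a small independent perturbation makes the moments exact.

For the upper bounds, we Wick-order only $\ell+1$ factors in each tensor power of the data and bound the other factors by their norm. In this way $2\ell+2$ moments control polynomials of every degree.

### 1.4 Preliminaries

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm under the data law. Entrywise products are denoted by $\odot$. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. Constants $c,C>0$ do not depend on $d$.

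**Moment matching.** A random vector $z\in\mathbb R^d$ *matches $t$ moments* if every polynomial of total degree at most $t$ has the same expectation under $z$ as under $\mathcal N(0,I_d)$. It is *sub-Gaussian* if $\mathbb E\exp(\langle z,v\rangle^2/C)\le2$ for all unit vectors $v$.

### 1.5 Organization of the paper

Section 2 states the results and Section 3 concludes. Appendix A collects tools. Appendices B and C prove Theorems 1 and 2, Appendix D proves Theorems 3 and 4, and Appendix E proves Theorems 5 and 6.

## 2 Main results

### 2.1 Polynomial approximation of inner-product kernel matrices

Let $X$ have rows $x_1,\dots,x_n$, and let $K_{ij}=f(\langle x_i,x_j\rangle/d)$.

**Assumption 1.** For a fixed integer $\ell\ge1$, $d^\ell/(\ell!\,n)\to\alpha\in(0,\infty)$.

**Assumption 2.** The samples are independent copies of $x=\Sigma^{1/2}z$, where $\Sigma$ is diagonal, $\operatorname{Tr}\Sigma=d$, $C_0^{-1}I\preceq\Sigma\preceq C_0I$, and
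$$\mathbb E\exp\big((\|x\|-\sqrt d)^2/C_0\big)\le C_0 .$$

**Assumption 3.** $f(u)=\sum_{k\ge0}c_ku^k$, where $c_{\ell+1}>0$ and $0\le c_{k+1}\le C_0c_k/(k+1)$ for all $k$.

These assumptions hold throughout, including in every counterexample. Taking $\Sigma$ diagonal loses nothing, because moment matching is rotation invariant. Assumption 3 covers $e^u$ and all polynomials of degree above $\ell$ with positive coefficients. PWZ allow heavier tails, non-identical laws, singular $\Sigma$ and rougher kernels, so neither setting contains the other.

Put $a=\sum_{k>\ell}c_k>0$ and
$$\overline K=\sum_{k=0}^{\ell}c_k\,(XX^\top/d)^{\odot k}+aI .$$
For $\ell=2$ and $\upsilon=\operatorname{Tr}(\Sigma^2)/d^2$, the corrected approximation of PWZ is
$$K^{(2)}=(c_0-3c_4\upsilon^2)\mathbf 1\mathbf 1^\top+(c_1+3c_3\upsilon)\frac{XX^\top}{d}+(c_2+6c_4\upsilon)\Big(\frac{XX^\top}{d}\Big)^{\odot2}+aI .$$

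**Theorem 1 (Approximation).** *Suppose $z$ matches $2s$ moments, where $s\ge\ell+1$, and fix $\varepsilon>0$. There is a random set $\mathcal D\subset[n]$ with $\mathbb E|\mathcal D|\le Cn^2/d^s$ such that, w.h.p., after deleting the rows and columns in $\mathcal D$,*
$$(1-\varepsilon)\overline K\preceq K\preceq(1+\varepsilon)\overline K,\qquad\text{and, if }\ell=2,\quad\|K-K^{(2)}\|\le\varepsilon .$$
*If $s\ge2\ell+1$, or if $z$ is sub-Gaussian, then $\mathcal D$ is empty w.h.p.*

By interlacing, $K$ has $O_P(n^2/d^s)$ eigenvalues below $a/2$. This bound is attained.

**Theorem 2 (Failure of the implicit ridge).** *Fix $\Sigma$, $f$, $\alpha$, $\varepsilon>0$ and $\ell\le s\le2\ell$. There are $c>0$ and data matching $2s+1$ moments for which $K$ has at least $cn^2/d^s$ eigenvalues in $[0,\varepsilon]$. This holds w.h.p. if $s<2\ell$, and with probability at least $c$ for large $d$ if $s=2\ell$.*

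Both $\overline K$ and $K^{(2)}$ dominate $aI$ for large $d$. Taking $s=2\ell$ shows that $4\ell+1$ moments do not suffice for approximation by these matrices, or by any other matrix dominating $aI$.

### 2.2 The limiting eigenvalue distribution

For a multi-index $\beta$ with $|\beta|=j\le\ell$, put
$$\kappa_\beta=n\,c_j\,j!\,d^{-j}\prod_i\Sigma_{ii}^{\beta_i}.$$
For $\lambda\ge0$, let $\nu_\lambda>0$ be the unique solution of $D(\nu)=1$, where
$$D(\nu)=\frac{\lambda+a}{\nu}+\frac1n\sum_{|\beta|\le\ell}\frac{\kappa_\beta}{\kappa_\beta+\nu}.$$

**Theorem 3 (Spectrum).** *If $z$ matches $2\ell+2$ moments, then for every $\lambda>0$,*
$$\tfrac1n\operatorname{Tr}(K+\lambda I)^{-1}-1/\nu_\lambda\to0\quad\text{in probability}.$$

Thus $K$ has asymptotically the same eigenvalue distribution as for Gaussian data. For Gaussian data, Theorem 1 excludes eigenvalues below $a/2$. Theorem 2 with $s=\ell$ puts a positive fraction there, so $2\ell+1$ moments do not suffice.

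### 2.3 Training and generalization errors for kernel ridge regression

Let $y_i$ be $f_*(x_i)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Let $\mathcal H$ be the reproducing kernel Hilbert space of the kernel, and let $\hat f_\lambda$ minimize $\sum_i(y_i-g(x_i))^2+\lambda\|g\|_{\mathcal H}^2$. For $\lambda=0$, take the minimum norm interpolant. Define
$$\mathcal E_{\rm train}(\lambda)=\frac1n\sum_i(y_i-\hat f_\lambda(x_i))^2,\qquad\mathcal R(\lambda)=\|\hat f_\lambda-f_*\|_2^2 .$$
Let $e_\beta(x)$ be the normalized Hermite polynomial of $z$ with index $\beta$. Set
$$f_\nu=\sum_{|\beta|\le\ell}\frac{\kappa_\beta}{\kappa_\beta+\nu}\langle f_*,e_\beta\rangle e_\beta,\qquad\Delta=\frac1n\sum_{|\beta|\le\ell}\frac{\kappa_\beta^2}{(\kappa_\beta+\nu_\lambda)^2},\qquad\mathsf R(\lambda)=\frac{\|f_*-f_{\nu_\lambda}\|_2^2+\sigma^2\Delta}{1-\Delta}.$$
Call the teacher *regular* if $\|f_*\|_2=O(1)$ and, for each fixed $\nu>0$, the variables $(f_*-f_\nu)^2$ are uniformly integrable as $d$ varies.

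**Theorem 4 (Errors).** *If $z$ matches $2\ell+2$ moments and the teacher is regular, then for every $\lambda>0$, in probability,*
$$\mathcal R(\lambda)-\mathsf R(\lambda)\to0,\qquad\mathcal E_{\rm train}(\lambda)-\frac{\lambda^2}{\nu_\lambda^2}\big(\mathsf R(\lambda)+\sigma^2\big)\to0 .$$
*If in addition $z$ matches $4\ell+2$ moments or is sub-Gaussian, this also holds for $\lambda=0$.*

Appendix D.3 verifies two cases. First, with $2\ell+2$ moments the theorem covers random polynomial teachers. For $\ell=2$ these include the PWZ teacher with its constant and linear terms. Second, with $4\ell$ moments every teacher of degree at most $\ell$ and bounded $L^2$ norm is regular.

For pure noise labels, the limiting training errors over all $\lambda>0$ determine the limiting spectrum. Hence the training error formula can fail with $2\ell+1$ moments. The generalization error can then be far above or far below its prediction.

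**Theorem 5 ($2\ell+1$ moments do not suffice).** *Fix $f$, $\lambda>0$ and $\Sigma=I$. The following hold for all sufficiently small $\alpha$ and large $d$, with $c,C$ independent of $\alpha$.*

*(a) Let $\sigma>0$. There are data matching $2\ell+1$ moments such that $\mathbb P(\mathcal R(\lambda)\ge c)\ge1/2$ for every teacher. However, $\mathsf R(\lambda)\le C\alpha$ for teachers of degree at most $\ell$ with $\|f_*\|_2\le1$.*

*(b) Let $\sigma=0$. There are sub-Gaussian data matching $2\ell+1$ moments and a regular teacher with $\mathsf R(\lambda)\ge1-o(1)$ but $\mathbb E\mathcal R(\lambda)\le C\alpha$. Moreover, with probability at least $1/2$, $K\not\preceq2\overline K$ and, if $\ell=2$, $\|K-K^{(2)}\|>1$.*

Finally, regularity cannot be omitted from Theorem 4.

**Theorem 6 (Seven moments do not suffice for quadratic teachers).** *Let $\ell=2$, $\sigma=0$ and $d$ be even, and fix $f$ and $\alpha$. There are sub-Gaussian data matching seven moments, a quadratic teacher with $\|f_*\|_2=1$, and $c>0$ such that, for every sufficiently large fixed $\lambda$,*
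$$\liminf_{d\to\infty}\mathbb P\big(\mathcal R(\lambda)\ge\mathsf R(\lambda)+c\lambda^{-2}\big)\ge1/2 .$$

## 3 Conclusion

Without independence, the quadratic regime has three distinct moment thresholds. Six moments prevent a typical sample from having a near-duplicate. Eight prevent a quadratic teacher from placing its variance on rare, atypical samples. Ten prevent near-duplicates anywhere in the training set.

Two thresholds remain undetermined here. For deterministic polynomial teachers and $\ell\ge3$, the threshold lies between $2\ell+2$ and $4\ell$. For the ridgeless generalization error, $4\ell+2$ moments suffice, but we have not shown that they are necessary.

## Appendix A. Additional definitions and lemmas

### A.1 Additional definitions

Define the feature map
$$\Phi(x)=\big(\sqrt{c_k}\,d^{-k/2}x^{\otimes k}\big)_{k:\,c_k>0},$$
with values in the direct sum of the spaces of symmetric tensors. Then $K$ is the Gram matrix of the $\Phi(x_i)$. The space $\mathcal H$ consists of the functions $\langle w,\Phi\rangle$, with norm $\|w\|$. Differentiating the kernel gives
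$$\|\nabla\Phi(x)\|^2\le\big(f'(r)+rf''(r)\big)/d,\qquad r=\|x\|^2/d. \tag{1}$$

Let $\mathcal B=\{x:\|x\|^2\le2d\}$. Assumption 2 gives $\mathbb P(x\notin\mathcal B)\le Ce^{-cd}$ and $\max_i|\|x_i\|^2/d-1|\to0$ in probability. Since $f(r)\le c_0e^{C_0r}$, it also gives $\mathbb E\max_i\|\Phi(x_i)\|^p=O(1)$ for each $p$.

The Wick tensors are
$$H_j(x)=\sum_{0\le r\le j/2}\frac{(-1)^rj!}{2^rr!(j-2r)!}\operatorname{Sym}\big(\Sigma^{\otimes r}\otimes x^{\otimes(j-2r)}\big).$$
If $z$ matches $2j$ moments, the Gaussian Hermite isometry gives
$$\mathbb E\langle T,H_j(x)\rangle^2\le j!\,C_0^j\|T\|_F^2\quad\text{for every tensor }T. \tag{2}$$
Define the *partially Wick-ordered features*
$$\widetilde\Phi_k(x)=\sqrt{c_k}\,d^{-k/2}\operatorname{Sym}\big(H_j(x)\otimes x^{\otimes(k-j)}\big),\qquad j=\min(k,\ell+1),$$
and put $\Psi=(\widetilde\Phi_k)_{k>\ell}$. Expanding in coordinates shows that, for $j\le\ell$,
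$$\langle\widetilde\Phi_j(x),\widetilde\Phi_j(x')\rangle=\frac1n\sum_{|\beta|=j}\kappa_\beta e_\beta(x)e_\beta(x'). \tag{3}$$

Throughout, $x'$ is an independent copy of $x$ and $u=\langle x,x'\rangle/d$. For a kernel $h$, we write $\|h\|_{\rm op}$ for the norm of its integral operator on $L^2$.

### A.2 Auxiliary lemmas

**Lemma 7 (Rudelson, 1999; Oliveira, 2010).** *Let $Y_1,\dots,Y_n$ be i.i.d. vectors in a Hilbert space, $n\ge2$. Put $\varrho=n\|\mathbb EY_1\otimes Y_1\|$ and $b=\log n\cdot\mathbb E\max_i\|Y_i\|^2$. Then*
$$\mathbb E\Big\|\sum_i(Y_i\otimes Y_i-\mathbb EY_i\otimes Y_i)\Big\|\le C(\sqrt{\varrho b}+b).$$

**Lemma 8 (Bandeira et al., 2023).** *For fixed matrices $A_i$ with at most $n$ rows and columns, and independent standard Gaussians $g_i$,*
$$\mathbb E\Big\|\sum_ig_iA_i\Big\|\le C\Big(\Big\|\sum_iA_iA_i^\top\Big\|^{1/2}+\Big\|\sum_iA_i^\top A_i\Big\|^{1/2}+(\log n)^{3/2}\big\|(\operatorname{Tr}A_i^\top A_j)_{ij}\big\|^{1/2}\Big).$$

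**Lemma 9 (Alon et al., 1986).** *For fixed $s$ and every large $p$, there are $N\asymp p^s$ and a map $b:[N]\to\{\pm1\}^p$ such that, for uniform $\omega$, any $2s+1$ coordinates of $b(\omega)$ are independent uniform signs.*

The next lemma underlies all our upper bounds.

**Lemma 10.** *(a) We have $\widetilde\Phi=U\Phi$ for an operator $U$ with $\|U-I\|\le Cd^{-1/2}$. The same holds for the features truncated at degree $\ell$.*

*If $z$ matches $2\ell+2$ moments, then also:*

*(b) $\|\mathbb E\,\Psi\otimes\Psi\|\le Cd^{-\ell-1}$.*

*(c) For every Hilbert–Schmidt operator $M$,*
$$\operatorname{Var}\langle\Phi(x),M\Phi(x)\rangle\le C\big(\|M\|^2/d+\|M\|_F^2/d^{\ell+1}\big).$$

*Proof.* (a) The difference $\widetilde\Phi_k-\Phi_k$ is a combination, with bounded coefficients, of
$$\sqrt{c_k/c_{k-2r}}\ \operatorname{Sym}\big((\Sigma/d)^{\otimes r}\otimes\Phi_{k-2r}\big),\qquad1\le r\le\min(k,\ell+1)/2 .$$
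For each $r$ these maps form a block shift. Its norm is at most $Cd^{-r/2}$, because $c_k/c_{k-2r}\le C_0^{2r}$ and $\|\Sigma/d\|_F\le C_0d^{-1/2}$. The shifts raise degree, which gives the statement about truncation.

(b) Let $T=(T_k)_{k>\ell}$ be a unit vector. Write $T_k[H_{\ell+1}]$ for the contraction of $\ell+1$ indices. For $x\in\mathcal B$, Cauchy–Schwarz gives
$$\langle T,\Psi(x)\rangle^2\le d^{-\ell-1}\Big(\sum_{k>\ell}c_k2^{k-\ell-1}\Big)\sum_{k>\ell}\|T_k[H_{\ell+1}(x)]\|_F^2 .$$
The last sum has bounded expectation by (2). The complement of $\mathcal B$ contributes at most $\mathbb E\|\Psi\|^2\mathbf 1_{\mathcal B^c}\le Ce^{-cd}$.

(c) The function $p=\langle M,\Phi\otimes\Phi\rangle$ has norm at most $\|M\|_F$ in the Hilbert space of the kernel $f^2$. This kernel satisfies Assumption 3, since $f'\le C_0f$ coefficientwise implies $(f^2)'\le2C_0f^2$ coefficientwise.

Apply (a) and (b) to $f^2$. We obtain $p=q+r$, where $q$ is a polynomial of degree at most $\ell$ and $\mathbb Er^2\le C\|M\|_F^2d^{-\ell-1}$. The decomposition depends only on $\Sigma$, so the bound holds both for the data law and for $\gamma=\mathcal N(0,\Sigma)$. The variance of $q$ is the same under both laws. Therefore
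$$\operatorname{Var}p\le C\operatorname{Var}_\gamma p+C\|M\|_F^2d^{-\ell-1}.$$
The Gaussian Poincaré inequality and (1) give $\operatorname{Var}_\gamma p\le C\|M\|^2/d$. ∎

## Appendix B. Proof of Theorem 1

Write $f_{>j}(u)=\sum_{k>j}c_ku^k$. Choose $\delta>0$ with $2\ell f_{>\ell}(\delta)\le\varepsilon\min(a,1)/2$, and set
$$\mathcal D=\{i:|\langle x_i,x_j\rangle|>\delta d\text{ for some }j\ne i\}.$$
Moment matching gives $\mathbb Eu^{2s}\le Cd^{-s}$, so $\mathbb E|\mathcal D|\le Cn^2d^{-s}$. This tends to zero if $s\ge2\ell+1$. For sub-Gaussian data, $\mathbb P(|u|>\delta)\le Ce^{-cd}$, so again $\mathcal D$ is empty w.h.p.

### B.1 Controlling a remainder kernel

**Lemma 11.** *Suppose $z$ matches $2\ell+2$ moments. Let $h$ be a symmetric kernel that vanishes outside $\mathcal B^2$ and satisfies*
$$\sup_{\mathcal B^2}|h-f_{>\ell}(u)|\le Cd^{-1/2},\qquad\|h\|_{\rm op}\le Cd^{-\ell-1/2},\qquad\sup_x\mathbb E_{x'}h^2\le Cd^{-\ell-1}. \tag{4}$$
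*Then $\|(h(x_i,x_j))_{i,j\notin\mathcal D}-aI\|\le2\ell f_{>\ell}(\delta)+o_P(1)$.*

*Proof.* The diagonal entries are uniformly $a+o_P(1)$. Put $\tau=d^{-1/(4\ell+4)}$, $h_1=h\mathbf 1\{|u|>\tau\}$ and $h_0=h-h_1$. For $x\in\mathcal B$,
$$\mathbb P_{x'}(|u|>\tau)\le C(d\tau^2)^{-\ell-1}=Cd^{-\ell-1/2}. \tag{5}$$
The probability that some row of the matrix of $h_1$ has $2\ell+1$ nonzero off-diagonal entries is thus at most $n(Cd^{-1/2})^{2\ell+1}=o(1)$. Outside $\mathcal D$, these entries are at most $f_{>\ell}(\delta)+o(1)$ in absolute value. Bounding the norm by row sums gives the term $2\ell f_{>\ell}(\delta)$.

It remains to treat $h_0$. Schur's test and (5) give $\|h_1\|_{\rm op}\le Cd^{-\ell-1/2}$. Hence $h_0$ satisfies the last two bounds in (4), and $|h_0|\le C\tau$.

The off-diagonal part of a matrix $H$ equals $4\mathbb E_J[P_JHP_{J^c}]$, where $P_J$ projects onto a uniformly random subset of coordinates. It therefore suffices to bound $H'=(h_0(x_i,x_j'))_{i,j\le n}$, where the second sample is independent of the first.

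Let $G$ be the Gram matrix of the functions $h_0(x_i,\cdot)$ in $L^2$. Apply Lemma 7 to these functions, and then conditionally to the columns of $H'$:
$$\mathbb E\|G\|\le C\big(n\|h_0\|_{\rm op}^2+d^{-\ell-1}\log n\big),$$
$$\mathbb E\|H'\|^2\le Cn\,\mathbb E\|G\|+C\log n\cdot\mathbb E\max_j\sum_ih_0(x_i,x_j')^2 .$$
Bernstein's inequality, conditionally on $x_j'$, bounds the last expectation by $C(1/d+\tau^2\log n)$. Thus $\mathbb E\|H'\|^2\to0$. ∎

### B.2 The relative approximation

By Lemma 10(a,b), the kernel $\langle\Psi(x),\Psi(x')\rangle$ restricted to $\mathcal B^2$ satisfies (4). Outside $\mathcal D$, its matrix is therefore within $\varepsilon a/2+o_P(1)$ of $aI$.

By Lemma 10(a), the Gram matrices of $\Phi$ and $\widetilde\Phi$ agree up to factors $1\pm Cd^{-1/2}$ in the positive semidefinite order. So do the Gram matrices of their truncations at degree $\ell$. Combining these three comparisons proves the first claim.

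### B.3 The additive approximation for $\ell=2$

Let $p_2=u^2-\upsilon$ and $p_3=u^3-3\upsilon u$. Then $K-K^{(2)}+aI$ is the matrix of
$$h=c_3p_3+c_4(up_3-3\upsilon p_2)+f_{>4}(u).$$
Restrict $h$ to $\mathcal B^2$. The first bound in (4) follows from $\upsilon=O(1/d)$. The third follows from $|h|\le C(|u|^3+|u|/d+d^{-2})$.

For the second, expand the tensor powers:
$$d^2p_2=\langle H_2(x),H_2(x')\rangle+\langle H_2(x),\Sigma\rangle+\langle\Sigma,H_2(x')\rangle,$$
$$d^3p_3=\langle H_3(x),H_3(x')\rangle+3\langle H_3(x),\Sigma\otimes x'\rangle+3\langle\Sigma\otimes x,H_3(x')\rangle+6x^\top\Sigma^2x'.$$
A kernel $\langle A(x),B(x')\rangle$ has operator norm at most $\|\mathbb EA\otimes A\|^{1/2}\|\mathbb EB\otimes B\|^{1/2}$. By (2), both displayed kernels have operator norm $O(\sqrt d)$.

Multiplying a kernel on $\mathcal B^2$ by $u$ at most doubles its operator norm, by expanding $u$ in coordinates and using Cauchy–Schwarz. Finally, Schur's test bounds the contribution of $f_{>4}$ by $C\sup_{x\in\mathcal B}\mathbb E_{x'}|u|^5\le Cd^{-5/2}$. So $\|h\|_{\rm op}\le Cd^{-5/2}$, and Lemma 11 completes the proof. ∎

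## Appendix C. Proof of Theorem 2

### C.1 Data from a code

**Lemma 12.** *Fix $s\ge1$, $\varepsilon>0$ and $\Sigma$. There is $N\asymp d^s$ with the following property. For every $L\ge1$, there is a data vector $x$ satisfying Assumption 2, generated from a uniform seed $(\iota,\omega)\in[L]\times[N]$ and independent noise, such that:*

1. *Conditionally on $\iota$, $z$ matches $2s+1$ moments.*
2. *The probability that $x,x'$ have the same seed and $\|\Phi(x)-\Phi(x')\|^2>\varepsilon$ is at most $Ce^{-cd}$.*
3. *$\mathbb E[u^{2\ell+2}\mathbf 1\{\iota\ne\iota'\}]\le Cd^{-\ell-1}$.*

*All constants are independent of $L$.*

*Proof.* Choose $\eta\in(0,1)$ with $3\eta(f'(2)+2f''(2))\le\varepsilon$. Let $S_m$ be $\sqrt{(1-\eta)/m}$ times a sum of $m$ independent uniform signs. We first find an independent bounded variable $w$ such that $S_m+w$ matches $2s+1$ moments.

This requirement determines the numbers $\mathbb Ew^k$, $0\le k\le2s+1$, recursively. As $m\to\infty$, they converge to the moments of $\mathcal N(0,\eta)$. Gauss quadrature for that law with $2s+2$ nodes has positive weights and an invertible Vandermonde matrix. For a large fixed $m$, a small change of the weights therefore gives the required law. It has mean zero and variance $\eta$.

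Take $b$ from Lemma 9 with $p=md$. For sign arrays $\pi^1,\dots,\pi^L\in\{\pm1\}^{d\times m}$ and independent copies $w_i$ of $w$, define
$$z(i)=\sqrt{\frac{1-\eta}{m}}\sum_{j=1}^m\pi^\iota_{ij}\,b_{ij}(\omega)+w_i .$$
A polynomial of degree at most $2s+1$ in $z$ has degree at most $2s+1$ in the signs. Its expectation is thus the same as for independent signs, which proves 1.

Now choose the arrays independently and uniformly at random. Averaged over this choice, $z$ has i.i.d. bounded coordinates with mean zero and variance one. When $\iota\ne\iota'$, the vectors $z,z'$ are also independent. Hoeffding's inequality and $|\|x\|-\sqrt d|\le|\|x\|^2-d|/\sqrt d$ give Assumption 2 and property 3 on average. By Markov's inequality, some fixed choice of arrays satisfies both bounds up to a factor of four.

If the seeds agree, then $\|x-x'\|^2=\sum_i\Sigma_{ii}(w_i-w_i')^2$. Outside an event of probability $Ce^{-cd}$, this is at most $3\eta d$ and both points lie in $\mathcal B$. Property 2 follows from (1). ∎

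### C.2 Counting small eigenvalues

Use Lemma 12 with $L=1$. Let $Z$ count the seeds that occur at least twice among the $n$ samples. Since $n=O(N)$,
$$\mathbb EZ\ge N\binom n2N^{-2}(1-1/N)^{n-2}\ge cn^2/d^s .$$
Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so $\operatorname{Var}Z\le\mathbb EZ$. If $s<2\ell$, then $Z\ge\mathbb EZ/2$ w.h.p. If $s=2\ell$, then $\mathbb P(Z\ge1)\ge\mathbb EZ/(1+\mathbb EZ)\ge c$.

For each repeated seed, choose two samples $i,j$ with that seed. Let $v\in\mathbb R^n$ have entries $1/\sqrt2$ at $i$, $-1/\sqrt2$ at $j$, and zero elsewhere. These $Z$ vectors are orthonormal, and w.h.p. all of them satisfy
$$v^\top Kv=\tfrac12\|\Phi(x_i)-\Phi(x_j)\|^2\le\varepsilon/2 .$$
The compression of $K$ to their span is positive semidefinite with trace at most $Z\varepsilon/2$. At least $Z/2$ of its eigenvalues are therefore at most $\varepsilon$. By interlacing, the same holds for $K$. ∎

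## Appendix D. Proofs of Theorems 3 and 4

Throughout this appendix, $z$ matches $2\ell+2$ moments. Write $\|g\|_n^2=n^{-1}\sum_ig(x_i)^2$.

### D.1 Preliminary calculations

The first lemma is a version of the leave-one-out argument of Bai and Zhou (2008).

**Lemma 13.** *Let $\zeta,\zeta_1,\dots,\zeta_n$ be i.i.d. vectors in a Hilbert space. Suppose $Q=\mathbb E\zeta\otimes\zeta$ satisfies $\|Q\|=O(1)$ and $\operatorname{Tr}Q=O(n)$. Suppose also that*
$$\mathbb E|\langle\zeta,M\zeta\rangle-\operatorname{Tr}MQ|=o(n) \tag{6}$$
*for $M=I$, and uniformly over $M$ with $\|M\|\le1$ and $\|M\|_F^2\le n$. Put $S=n^{-1}\sum_i\zeta_i\otimes\zeta_i$, $G=(I+S)^{-1}$ and $\bar G=(I+\theta Q)^{-1}$, where $\theta\in(0,1]$ solves $1/\theta=1+n^{-1}\operatorname{Tr}Q\bar G$.*

*If $\|v\|=O(1)$ and $\langle\zeta,\bar Gv\rangle^2$ is uniformly integrable, then $\langle v,(G-\bar G)v\rangle\to0$ in probability.*

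*Proof.* Let $G_i$ and $G_{ij}$ be $G$ with the indicated samples omitted. Put
$$\theta_i=(1+\langle\zeta_i,G_i\zeta_i\rangle/n)^{-1},\qquad\hat\theta=(1+\operatorname{Tr}(QG)/n)^{-1}\ge c .$$
Then $G\zeta_i=\theta_iG_i\zeta_i$. The operators $I-G_i$ and $G_i-G$ are positive contractions, of rank at most $n$ and one respectively. By (6), $\theta_i-\hat\theta\to0$ in $L^1$.

Multiply the identity $G-\bar G=G(\theta Q-S)\bar G$ by $Q/n$ and take the trace. Applying (6) to $\bar GQG_i$ gives
$$1/\hat\theta-1/\theta=(\theta-\hat\theta)\chi+o_P(1),\qquad\chi=n^{-1}\operatorname{Tr}(Q\bar GQG).$$
Thus $(\theta-\hat\theta)(1-\theta\hat\theta\chi)=o_P(1)$. Since $\theta Q\bar GQ\preceq Q$, we have $\theta\hat\theta\chi\le1-\hat\theta$. It follows that $\theta_i-\theta\to0$ in probability.

Put $r_i=\langle\zeta_i,\bar Gv\rangle$. The same identity gives
$$\langle v,(G-\bar G)v\rangle=\frac1n\sum_i\big[\theta\langle Gv,\mathbb Er_i\zeta_i\rangle-\theta_ir_i\langle G_iv,\zeta_i\rangle\big].$$
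We have $\mathbb E\langle G_iv,\zeta_i\rangle^2=O(1)$, and
$$\mathbb E\|(G_i-G)v\|^2\le\mathbb E\langle v,(G_i-G)v\rangle\le n^{-1}\mathbb E\langle G_iv,\zeta_i\rangle^2=O(1/n). \tag{7}$$
By (7) we may replace $G$ by $G_i$. By Cauchy–Schwarz and uniform integrability we may replace $\theta_i$ by $\theta$. For the same reason, replacing $r_i$ by $r_i^R=r_i\mathbf 1\{|r_i|\le R\}$ causes an $L^1$ error that vanishes as $R\to\infty$, uniformly in $n$.

It remains to bound $n^{-1}\sum_i\langle G_iv,Y_i\rangle$, where $Y_i=r_i^R\zeta_i-\mathbb Er_i^R\zeta_i$. Each summand has second moment $O(R^2)$. For $i\ne j$, centering and independence give
$$\mathbb E\langle G_iv,Y_i\rangle\langle G_jv,Y_j\rangle=\mathbb E\langle(G_i-G_{ij})v,Y_i\rangle\langle(G_j-G_{ij})v,Y_j\rangle .$$
This is $O(R^2/n)$, by Cauchy–Schwarz and (7) with one sample omitted. The average therefore tends to zero in $L^2$. ∎

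**Lemma 14.** *There is $\Gamma=O_P(1)$ such that, w.h.p., every $g\in\mathcal H$ satisfies*
$$\|g\|_2^2\le\Gamma\big(\|g\|_n^2+\|g\|_{\mathcal H}^2/n\big).$$

*Proof.* Put $e=(e_\beta)_{|\beta|<\ell}$ and $\psi=(\widetilde\Phi_k)_{k\ge\ell}$. By (3), $\|e\|^2\le Cd^{\ell-1}\|\widetilde\Phi\|^2$. By (2) and Lemma 10(b), $\|\mathbb E\psi\otimes\psi\|=O(1/n)$. For
$$S_e=\frac1n\sum_ie(x_i)\otimes e(x_i),\qquad S_\psi=\sum_i\psi(x_i)\otimes\psi(x_i),$$
Lemma 7 gives $\mathbb E\|S_e-I\|\to0$ and $\mathbb E\|S_\psi\|=O(\log n)$.

Let $A_i=n^{-1/2}e(x_i)\otimes\psi(x_i)$ and $Y=\sum_iA_i$. Then $\|\mathbb EY\|=O(1)$. Symmetrize $Y-\mathbb EY$ with Gaussian multipliers and apply Lemma 8 conditionally on the samples. With $b=\max_i\|\widetilde\Phi(x_i)\|^2$, the first matrix in that lemma has norm at most $b\|S_e\|$. The other two have norm at most $Cb\|S_\psi\|/d$; for the third, use Schur's bound for entrywise products of positive semidefinite matrices. Hence $\mathbb E\|Y\|=O(1)$.

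By Lemma 10(a), write $g=q+\langle w,\psi\rangle$, where $\deg q<\ell$ and $\|w\|\le2\|g\|_{\mathcal H}$. The second term has $L^2$ norm at most $C\|w\|/\sqrt n$. For the first,
$$\|q\|_n^2\le\|q\|_n\|g\|_n+\|Y\|\,\|q\|_2\|w\|/\sqrt n .$$
W.h.p., $\|q\|_2^2\le2\|q\|_n^2$ for all such $q$, and the claim follows. ∎

### D.2 Precise asymptotics

We use the standard device of adding the test loss to the objective and differentiating. For an independent labeled pair $(x,y)$, define
$$F_n(t)=\min_{g\in\mathcal H}\Big\{\frac1n\sum_i(y_i-g(x_i))^2+\frac\lambda n\|g\|_{\mathcal H}^2+t\,\mathbb E(y-g(x))^2\Big\}.$$

It suffices to argue along subsequences. We may therefore assume that $\|f_*\|_2$ converges, and that the measures $n^{-1}\sum\delta_{\kappa_\beta}$ and $\sum\langle f_*,e_\beta\rangle^2\delta_{\kappa_\beta}$ converge weakly on $[0,\infty]$. Then $D(\nu)$ and
$$J(\nu)=\sigma^2+\|f_*\|_2^2-\sum_{|\beta|\le\ell}\frac{\kappa_\beta}{\kappa_\beta+\nu}\langle f_*,e_\beta\rangle^2$$
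converge locally uniformly, together with their derivatives. We use the same symbols for the limits.

**Step 1: fixed $t>0$.** By Lemma 10(a), using the features $\widetilde\Phi$ changes $F_n(t)$ by a factor $1+o(1)$. Put
$$\xi=(\sqrt n\,\widetilde\Phi(x),y),\quad Q_\xi=\mathbb E\xi\otimes\xi,\quad A=\lambda I+tQ_\xi,\quad\zeta=A^{-1/2}\xi,\quad v=A^{-1/2}(0,1).$$
Then $Q=A^{-1}Q_\xi$ satisfies $\|Q\|\le1/t$ and $\operatorname{Tr}Q=O(n)$. Condition (6) follows from Lemma 10(a,c), because terms involving the label contribute $O(\sqrt n)$ in $L^1$. For $M=I$, use also $A^{-1}=(I-tQ)/\lambda$, $\|Q\|_F^2=O(n)$, and $\|\widetilde\Phi\|^2\to f(1)$ in $L^1$.

For a positive operator $B$, we have $1/\langle b,B^{-1}b\rangle=\min\{\langle w,Bw\rangle:\langle w,b\rangle=1\}$. With $\nu=\lambda/(\theta+t)$, this gives
$$\frac1{\langle v,Gv\rangle}=\lambda+(1+o(1))F_n(t),$$
$$\frac1{\langle v,\bar Gv\rangle}=\lambda+\frac\lambda\nu\min_w\Big\{\mathbb E(y-\langle w,\widetilde\Phi\rangle)^2+\frac\nu n\|w\|^2\Big\}.$$

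The last minimizer has $\|w\|^2=O(n)$. By Lemma 10(b), its $\Psi$ component contributes $O(d^{-1/2})$ in $L^2$. Without that component, (3) shows that the minimum is $J(\nu)$, attained at $f_\nu$. So the full minimum is $J(\nu)+o(1)$. By strong convexity, the minimizing function is within $o(1)$ of $f_\nu$ in $L^2$.

The variable $\langle\zeta,\bar Gv\rangle$ is a bounded multiple of the residual of this minimizer. Also, $\nu$ stays in a compact subset of $(0,\infty)$, and
$$\|f_\nu-f_{\nu'}\|_2\le|\log(\nu/\nu')|\,\|f_*\|_2. \tag{8}$$
Regularity therefore supplies the uniform integrability in Lemma 13. We conclude that $F_n(t)=\lambda J(\nu)/\nu+o_P(1)$.

**Step 2: identifying $\nu$.** The nonzero eigenvalues of $Q_\xi$ are those of the integral operator with kernel
$$\sum_{|\beta|\le\ell}\kappa_\beta e_\beta(x)e_\beta(x')+n\langle\Psi(x),\Psi(x')\rangle+yy'.$$
The first term has rank $O(n)$. The second is positive, with norm $O(1/d)$ and trace $n(a+o(1))$. By Weyl's inequalities, adding it moves each $\kappa_\beta$ by $O(1/d)$. The remaining eigenvalues are $O(1/d)$ and sum to $n(a+o(1))$. The third term has rank one. Hence
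$$n^{-1}\operatorname{Tr}Q_\xi(Q_\xi+\nu I)^{-1}=D(\nu)-\lambda/\nu+o(1).$$
The equation for $\theta$ becomes $1/\theta=\nu D(\nu)/\lambda+o(1)$. Equivalently,
$$t=T(\nu)+o(1),\qquad T(\nu)=\frac\lambda\nu\Big(1-\frac1{D(\nu)}\Big).$$
The function $T$ decreases strictly from $\infty$ to $0$ on $(0,\nu_\lambda]$, and is negative afterwards. Thus $F_n(t)\to F(t)$ in probability, where $F(T(\nu))=\lambda J(\nu)/\nu$. Direct differentiation gives
$$\Big(\frac{J(\nu)}\nu\Big)'=-\frac{\sigma^2+\|f_*-f_\nu\|_2^2}{\nu^2},\qquad D'(\nu_\lambda)=-\frac{1-\Delta}{\nu_\lambda}<0. \tag{9}$$
Consequently $F$ is smooth at zero, with $F'(0)=\mathsf R(\lambda)+\sigma^2$.

**Step 3: letting $t\to0$.** Put $\mathcal L=\mathcal R(\lambda)+\sigma^2$. Lemma 14 and comparison with $g=0$ give $\mathcal L=O_P(1)$. Enlarge $\Gamma$ by a constant depending on $\lambda$. The objective at $\hat f_\lambda+g$ is then at least
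$$F_n(0)+t\mathcal L+\|g\|_2^2/\Gamma-2t\sqrt{\mathcal L}\,\|g\|_2 .$$
Hence $0\le F_n(0)+t\mathcal L-F_n(t)\le t^2\Gamma\mathcal L$. Apply this at $t$ and $2t$, let $d\to\infty$, and then let $t\to0$. We obtain $\mathcal L\to F'(0)$ and $F_n(0)\to F(0)$. The first limit is the formula for $\mathcal R(\lambda)$.

With $\mathbf y=(y_i)_i$, the second limit says that
$$n^{-1}\mathbf y^\top(K+\lambda I)^{-1}\mathbf y\to J(\nu_\lambda)/\nu_\lambda\quad\text{for every }\lambda>0 .$$
The left side is convex in $\lambda$, so its derivative also converges. By (9), $d\nu_\lambda/d\lambda=1/(1-\Delta)$. Since $\mathcal E_{\rm train}=\lambda^2n^{-1}\mathbf y^\top(K+\lambda I)^{-2}\mathbf y$, this gives the training error formula.

For $f_*=0$ and $\sigma=1$, we have $J=1$. The left side then has conditional mean $n^{-1}\operatorname{Tr}(K+\lambda I)^{-1}$ and conditional variance $O(1/n)$. This proves Theorem 3.

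**Step 4: $\lambda=0$.** Under either additional hypothesis, Theorem 1 gives $K\succeq aI/2$ w.h.p. The function $g=\hat f_0-\hat f_\lambda$ is the minimum norm interpolant of $\lambda(K+\lambda I)^{-1}\mathbf y$. Therefore
$$\|g\|_n^2+\|g\|_{\mathcal H}^2/n\le C\lambda^2\|\mathbf y\|^2/n .$$
Lemma 14 gives $\|g\|_2=O_P(\lambda)$. The limit of $\mathsf R$ is continuous at zero because $a>0$, so we may let $\lambda\to0$. ∎

### D.3 Regular teachers

If $4\ell$ moments match, Gaussian hypercontractivity gives $\|q\|_4\le C\|q\|_2$ for $\deg q\le\ell$. So every such teacher with bounded $L^2$ norm is regular.

Now assume only $2\ell+2$ moments. Let $f_*=f_{\rm aff}+\sum_{|\beta|\le\ell}\gamma_\beta e_\beta$ be independent of the data. Suppose $f_{\rm aff}$ is affine with $\mathbb E\|f_{\rm aff}\|_2^4=O(1)$, and the $\gamma_\beta$ are independent and centered with $\mathbb E\gamma_\beta^4\le Cd^{-2|\beta|}$. The PWZ teacher has this form. Uniformly in $\nu$, (3) gives
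$$\mathbb E\|f_*-f_\nu\|_4^4\le C+C\,\mathbb E\Big(\sum_{|\beta|\le\ell}d^{-|\beta|}e_\beta(x)^2\Big)^2=O(1).$$
Enumerate the positive rationals as $q_1,q_2,\dots$. With probability at least $1-\delta$, we have $\|f_*\|_2^2\le C/\delta$ and $\|f_*-f_{q_j}\|_4^4\le C2^j/\delta$ for all $j$. By (8), every sequence of teachers satisfying these bounds is regular. Since $\delta$ is arbitrary, Theorem 4 holds for the random teacher.

## Appendix E. Lower bounds for generalization errors

### E.1 Proof of Theorem 5(a)

Put $\varepsilon=c_{\ell+1}/16$ and $j_0=\lceil\lambda/\varepsilon\rceil$. Use Lemma 12 with $s=\ell$ and $L=\lfloor n/(C_1N)\rfloor$, where $C_1$ is a large constant. For small $\alpha$ we have $L\ge1$, and $n/L\le Cd^\ell$ with $C$ independent of $\alpha$.

For a test point $x$, write $\hat f_\lambda(x)=\sum_iw_iy_i$. The weight vector $w=w(x)$ minimizes
$$\Big\|\Phi(x)-\sum_iw_i\Phi(x_i)\Big\|^2+\lambda\|w\|^2 .$$
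The number of training points sharing the seed of $x$ is binomial with mean at least $C_1$. For large $C_1$, it is at least $j_0$ with probability at least $0.95$. Giving weight $1/j_0$ to $j_0$ of these points shows that the minimum is at most $2\varepsilon$, with probability at least $0.95-o(1)$.

Consider $g(\cdot)=(\langle x,\cdot\rangle/\|x\|^2)^{\ell+1}$. It satisfies $g(x)=1$ and, w.h.p., $\|g\|_{\mathcal H}^2\le2/c_{\ell+1}$. On these events,
$$\Big|1-\sum_iw_ig(x_i)\Big|^2\le\frac{4\varepsilon}{c_{\ell+1}}=\frac14,\qquad\text{so}\qquad\|w\|^2\ge\frac1{4\sum_ig(x_i)^2}.$$

Split according to whether $\iota=\iota'$. Properties 1 and 3 of Lemma 12, together with $|u|\le2$ on $\mathcal B^2$, give
$$n\,\mathbb E[u^{2\ell+2}\mathbf 1_{\mathcal B^2}]\le C(n/L)d^{-\ell}+Cnd^{-\ell-1}\le C$$
for large $d$. By Markov's inequality, $\|w\|^2\ge c$ with probability at least $0.9-o(1)$.

Given $X$ and $x$, the error $\hat f_\lambda(x)-f_*(x)$ is Gaussian with variance $\sigma^2\|w\|^2$. Its absolute value exceeds $\sigma\|w\|/10$ with probability at least $0.92$, whatever its mean. So its square exceeds a positive constant with overall probability at least $0.8$. For at least half of the training sets, this happens for at least half of the test points. This proves the bound on $\mathcal R$.

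Finally, $\Delta\le\alpha+o(1)$, $\nu_\lambda\le(\lambda+a)/(1-\alpha)+o(1)$, and $\kappa_\beta\ge c/\alpha$. These give $\mathsf R(\lambda)\le C\alpha$ for the stated teachers. ∎

### E.2 Proof of Theorem 5(b)

Choose $m=\lfloor d/(\ell+1)\rfloor$ disjoint blocks of $\ell+1$ coordinates. Draw a uniform sign $\varsigma$. Let $z$ be a standard Gaussian vector conditioned on the product of the coordinates in every block having sign $\varsigma$.

The coordinate magnitudes keep their joint law and are independent of the signs. In particular, Assumption 2 holds. A product of distinct signs has mean zero unless its index set is a union of an even number of blocks. Thus $z$ matches $2\ell+1$ moments. Given $\varsigma$, the blocks are independent and centered, with densities at most twice the Gaussian density. So $z$ is sub-Gaussian.

Define
$$f_*(x)=\frac{(\pi/2)^{(\ell+1)/2}}m\sum_{\text{blocks }B}\ \prod_{i\in B}z(i).$$
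Then $f_*-\varsigma\to0$ in $L^4$. By moment matching, $f_*$ is orthogonal to all polynomials of degree at most $\ell$. Hence $f_\nu=0$, the teacher is regular, and $\mathsf R(\lambda)\ge1-o(1)$. On the other hand,
$$\|f_*\|_{\mathcal H}^2\le Cd^{\ell+1}/m\le Cd^\ell .$$

We bound the risk by a leave-one-out argument, as in Zhang (2003). With $n+1$ samples, the $i$th leave-one-out residual is
$$\frac{[(K+\lambda I)^{-1}\mathbf y]_i}{[(K+\lambda I)^{-1}]_{ii}} .$$
The denominator is at least $1/(K_{ii}+\lambda)$, and $\|(K+\lambda I)^{-1}\mathbf y\|^2\le\|f_*\|_{\mathcal H}^2/(4\lambda)$. By exchangeability, $\mathbb E\mathcal R(\lambda)\le C\|f_*\|_{\mathcal H}^2/n\le C\alpha$.

Return to $n$ samples. Since $\|\mathbf y\|^2/n\to1$, Cauchy–Schwarz gives
$$\mathbf y^\top K\mathbf y\ge\|\mathbf y\|^4/\|f_*\|_{\mathcal H}^2\ge cn/\alpha\quad\text{w.h.p.}$$
In contrast, the off-diagonal terms of $\mathbf y^\top\overline K\mathbf y$ have mean zero, by orthogonality. This nonnegative form therefore has expectation at most $Cn$, and the same holds for $K^{(2)}$ when $\ell=2$. For small $\alpha$, Markov's inequality proves the remaining claims. ∎

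### E.3 Proof of Theorem 6

**Step 1: the data.** Let $\Sigma=\operatorname{diag}(\frac32I_{d/2},\frac12I_{d/2})$ and $z=(R_1\omega_1,R_2\omega_2)$. Here $\omega_1,\omega_2$ are independent uniform unit vectors, independent of the radii. Write $R_i^2=d/2+\sqrt d\,V_i$.

The moments of $z$ up to degree seven depend only on the moments of $V=(V_1,V_2)$ up to degree three. For Gaussian $z$, the latter converge to those of $\mathcal N(0,I_2)$.

Give $V$ mass $\delta/d$ at each of the two points $\pm\sqrt d\,(1,-3)/12$. These atoms contribute zero to the moments of degrees one and three, and $O(\delta)$ to those of degrees zero and two. Place the remaining mass on the $4\times4$ Gauss quadrature grid for $\mathcal N(0,I_2)$. Monomials of degree at most three are linearly independent on this grid. For small fixed $\delta$ and large $d$, we can thus adjust the grid weights, keeping them positive, so that $z$ matches seven moments.

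The vector $z$ is sub-Gaussian because $R_i\le\sqrt d$. Always $\|x\|^2=d+O(\sqrt d)$, so Assumption 2 holds. However,
$$\frac{x^\top\Sigma x}d=\frac54+o(1)\ \text{ on the grid},\qquad\frac{x^\top\Sigma x}d=\frac54\pm\frac18\ \text{ at the two rare atoms}. \tag{10}$$

Take $f_*=V_1$. This is a quadratic polynomial with $\|f_*\|_2=1$ and $f_*^2\le d$ on the support. It lies in the span of the $e_\beta$ with $|\beta|=2$ and $\kappa_\beta=\kappa:=9nc_2/(2d^2)$. Each rare atom carries $\delta/144$ of its variance.

**Step 2: two quadratic forms.** Define
$$k_1(x,x')=\langle\widetilde\Phi_2(x),\widetilde\Phi_2(x')\rangle,\qquad k_2(x,x')=n\,\mathbb E_{x''}k_1(x,x'')k_1(x'',x'),$$
and let $M_1,M_2$ be their matrices. Both kernels are bounded on the support and positive semidefinite, with operator norm $O(1/n)$. Hence $\sup_x\mathbb E_{x'}k_j^2=O(1/n)$. Also $\mathbb E_{x'}k_j(x,x')f_*(x')=\kappa^jf_*(x)/n$. Expanding second moments gives
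$$\mathbb E\|M_j\mathbf y\|^2=O(n),\qquad\operatorname{Var}(\mathbf y^\top M_j\mathbf y/n)\le C\sup f_*^2/n\to0 .$$
Similarly $\|\mathbf y\|^2/n\to1$. Uniformly on the support,
$$k_1(x,x)=c_2+o(1),\qquad k_2(x,x)=\frac{c_2^2}\alpha\Big(\frac{x^\top\Sigma x}d\Big)^2+o(1).$$
Put $\Delta_0=\lim\mathbb Ek_2(x,x)$ and $\Delta_1=\lim\mathbb E[f_*^2k_2(x,x)]$. By (10),
$$\Delta_1-\Delta_0=\frac{c_2^2}\alpha\cdot\frac\delta{72}\cdot\frac1{64}>0 .$$
Separating diagonal and off-diagonal terms now yields
$$\frac{\mathbf y^\top M_1\mathbf y}n=c_2+\kappa+o_P(1),\qquad\frac{\mathbf y^\top M_2\mathbf y}n=\Delta_1+\kappa^2+o_P(1). \tag{11}$$
Moreover, $\|\mathbb Ef_*\widetilde\Phi\|^2\le\kappa/n+Cd^{-3}$ by Lemma 10(b). With Lemma 10(a), this gives $\mathbb E\,\mathbf y^\top K\mathbf y=O(n)$.

**Step 3: a lower bound on the risk.** Let $b=(K+\lambda I)^{-1}\mathbf y$ and $w=\sum_ib_i\Phi(x_i)$, so that $\|w\|^2=O_P(n)$. In the features $\widetilde\Phi$, the estimator has coefficient vector $(U^*)^{-1}w$. This differs from $Uw=\sum_ib_i\widetilde\Phi(x_i)$ by $o_P(\sqrt n)$.

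By Lemma 10(b), the projection of $\hat f_\lambda$ onto the span of $\{e_\beta:|\beta|=2\}$ is therefore $\sum_ib_ik_1(x_i,\cdot)+o_P(1)$ in $L^2$. Hence
$$\mathcal R(\lambda)\ge1-\frac{2\kappa}n\mathbf y^\top b+\frac1nb^\top M_2b-o_P(1).$$

Put $\lambda'=\lambda+a$. Since the data are sub-Gaussian, Appendix B.2 gives $K+\lambda I\succeq(1-o_P(1))(M_1+\lambda'I)$. Thus
$$\mathbf y^\top b\le\frac{\|\mathbf y\|^2}{\lambda'}-\frac{\mathbf y^\top M_1\mathbf y}{\lambda'^2}+\frac{\|M_1\mathbf y\|^2}{\lambda'^3}+o_P(n).$$
Also $\|b-\mathbf y/\lambda\|^2\le\lambda^{-3}\mathbf y^\top K\mathbf y$, so
$$b^\top M_2b\ge\lambda^{-2}\mathbf y^\top M_2\mathbf y-2\lambda^{-5/2}\|M_2\mathbf y\|\,(\mathbf y^\top K\mathbf y)^{1/2}.$$
Combining these bounds with (11), for $\lambda\ge1$ we get
$$\mathcal R(\lambda)\ge1-\frac{2\kappa}{\lambda'}+\frac{2\kappa c_2+3\kappa^2+\Delta_1}{\lambda'^2}-\frac\Xi{\lambda^{5/2}}-o_P(1),$$
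where $\Xi\ge0$ does not depend on $\lambda$ and $\mathbb E\Xi=O(1)$.

**Step 4: comparison with the Gaussian formula.** The definitions give
$$\nu_\lambda=\lambda'+c_2+O(1/\lambda)+o(1),\qquad\Delta=\Delta_0/\lambda'^2+O(\lambda^{-3})+o(1).$$
Therefore
$$\mathsf R(\lambda)=\frac{\nu_\lambda^2}{(\kappa+\nu_\lambda)^2(1-\Delta)}=1-\frac{2\kappa}{\lambda'}+\frac{2\kappa c_2+3\kappa^2+\Delta_0}{\lambda'^2}+O(\lambda^{-3})+o(1).$$
Since $\Delta_1>\Delta_0$, Markov's inequality for $\Xi$ proves the theorem for all sufficiently large $\lambda$. ∎
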